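# Limits of Finite-Dimensional Dual Characterizations of Set Containments

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment between closed convex sets, or between evenly convex sets, in $\mathbb{R}^n$ is characterized by the reverse inclusion of their dual cones. The dual cone of an intersection is the closed convex hull, respectively the evenly convex hull, of the union of the dual cones. We ask whether other dual cones, in a space of any finite dimension, can do better. We require that they characterize containment and that each dual vector is valid on a convex set of points.

First, these hulls cannot be replaced by the ordinary convex hull for all intersecting pairs of closed convex sets if $n\ge 3$, nor for all such pairs of evenly convex sets if $n\ge2$. Both thresholds are sharp, and dual cones of countable dimension achieve this for all convex sets. For $n\ge 2$, the strict dual cone of Goberna, Jeyakumar and Dinh is optimal among the finite-dimensional dual cones of evenly convex sets for which the ordinary convex hull suffices on tangent balls.

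Second, the evenly convex hull rule for arbitrary families does not extend, in finite dimension, to any larger class of convex sets that is affinely invariant, is closed under nonempty finite intersections and contains the nonempty sets on which the dual vectors are valid.

**Key words:** Set containment, dual cones, evenly convex sets, Farkas lemma, duality gap, lattices of convex sets.

## 1 Introduction

Let $F$ and $G$ be nonempty solution sets of systems of weak and strict convex inequalities in $\mathbb{R}^n$. Extending work of Mangasarian [13] and Jeyakumar [11], Goberna, Jeyakumar and Dinh [8] characterize their containment in the form

$$F\subset G\iff K(G)\subset K(F). \tag{1.1}$$

For closed convex sets, $K$ is the weak dual cone $K^{\le}$, formed by the valid weak linear inequalities. For evenly convex sets, that is, intersections of open halfspaces [7], it is the strict dual cone $K^<$, formed by the valid strict ones. The cones are computed from the constraints by the rules

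$$K\Big(\bigcap_{i\in I}F_i\Big)=\operatorname{cl}\operatorname{co}\bigcup_{i\in I}K(F_i) \tag{1.2}$$

for $K=K^\le$, and

$$K\Big(\bigcap_{i\in I}F_i\Big)=\operatorname{eco}\bigcup_{i\in I}K(F_i) \tag{1.3}$$

for $K=K^<$, where eco is the evenly convex hull (Propositions 3.2 and 5.5 in [8]).

Two improvements would be desirable. One is to treat more convex sets. The other is to obtain the exact rule

$$K\Big(\bigcap_{i\in I}F_i\Big)=\operatorname{co}\bigcup_{i\in I}K(F_i), \tag{1.4}$$

at least for finite $I$. This would be a Farkas lemma with no closure and no constraint qualification. Changing the dual cone does help in some cases. Rule (1.4) fails for $K^\le$ on two tangent balls, where it holds for $K^<$. It can fail for $K^<$ on an open and a closed halfspace, where one additional dual coordinate repairs it (Example 4.1).

We show where such repairs must stop. We call $K$ a *duality* if it satisfies (1.1) and if, for every dual vector $y$, the set $H_y$ of points $x$ with $y\in K(\{x\})$ is convex. The cones may lie in any $\mathbb{R}^N$, and no linearity, continuity or definability of $K$ is assumed. The main results are the following.

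**(A)** Let $n\geq 2$, and let $K$ be a finite-dimensional duality on the evenly convex sets that satisfies (1.4) for pairs of tangent unit balls. Then $K$ satisfies (1.4) only for families for which $K^<$ does. On the closed convex sets, the corresponding conclusion is that $K$ closes no duality gap (Proposition 4.1). Consequently, a finite-dimensional duality satisfying (1.4) for all intersecting pairs exists on the closed convex sets if and only if $n\le2$, and on the evenly convex sets if and only if $n=1$.

**(B)** Let a class of convex sets contain the evenly convex sets and be stable under affine bijections and nonempty finite intersections. Suppose that it has a finite-dimensional duality satisfying (1.3) for arbitrary families, and that it contains the nonempty sets $H_y$. Then all its members are evenly convex (Proposition 5.3).

Earlier work on removing closures follows two lines. The first keeps the classical cones and characterizes exactness by closedness conditions (see, e.g., [6]). The second certifies a linear inequality by a chain of auxiliary vectors, as in facial reduction [4], exact conic duals [12, 15] and lexicographic separation [14, 17]. Result (A) does not conflict with these, because in (1.4) the certificates are objects of the same kind as the inequality certified.

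Abstract maps between lattices of convex bodies were classified by Gruber [9] and by Böröczky and Schneider [3] when the dimension is unchanged, and by Allgaier and Weisshaupt [1] when it rises by one. Wehrung and Semenova [18] embed every lattice in the lattice of convex subsets of some vector space, in general of infinite dimension. We know of no earlier obstruction to (1.3) or (1.4) that holds in every finite dimension.

Section 2 fixes the notation and proves two auxiliary facts. Section 3 shows that exactness for tangent balls forces every set $H_y$ to be open, and Section 4 derives (A). Section 5 proves (B). Section 6 constructs a duality of countable dimension satisfying (1.4) for all intersecting pairs of convex sets, and summarizes the results.

## 2 Preliminaries: Dualities and Evenly Convex Sets

We write $u'x$ for the inner product and $e_i$ for the unit vectors. The closure, interior, relative interior and convex hull of $X$ are $\operatorname{cl}X$, $\operatorname{int}X$, $\operatorname{ri}X$ and $\operatorname{co}X$. The convex cone generated by $X$ and the origin is $\operatorname{coneco}X$, and $\sigma_X$ is the support function. A **cone** is a set stable under multiplication by positive scalars; it need not contain the origin.

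A point $y$ lies outside $\operatorname{eco}X$ if and only if some $z$ satisfies $z'(w-y)<0$ for all $w\in X$. Closed convex sets and relatively open convex sets are evenly convex. We denote by
$$\mathcal F_{cl}\subset\mathcal F_{ec}\subset\mathcal F_{co}$$
the classes of nonempty closed convex, evenly convex and convex subsets of $\mathbb{R}^n$.

Let $\mathcal F\subset\mathcal F_{co}$ contain the singletons, and let $Y$ be a real vector space. A **duality** on $\mathcal F$ assigns to each $F\in\mathcal F$ a convex cone $K(F)\subset Y$ so that, writing $K(x)$ for $K(\{x\})$:

**(D1)** $F\subset G$ if and only if $K(G)\subset K(F)$;

**(D2)** for each $y\in Y$, the set $H_y:=\{x\in\mathbb{R}^n\mid y\in K(x)\}$ is convex.

Its **dimension** is that of $Y$. It is **exact** for a family $\{F_i,\ i\in I\}\subset\mathcal F$ if the intersection belongs to $\mathcal F$ and (1.4) holds. For a pair, the sum rule $K(F\cap G)=K(F)+K(G)$ implies exactness.

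By (D1), if $x\notin F$ then $K(F)\setminus K(x)\neq\emptyset$. Moreover,

$$y\in K(F)\ \Rightarrow\ F\subset H_y,\qquad y\in\operatorname{co}\{y_1,\dots,y_k\}\ \Rightarrow\ \bigcap_{j=1}^kH_{y_j}\subset H_y. \tag{2.1}$$

For a nonempty set $F\subset\mathbb{R}^n$ put

$$\begin{aligned}K^\le(F)&:=\{(a,b)\in\mathbb{R}^{n+1}\mid a'x\le b,\ \forall x\in F\},\\ K^<(F)&:=\{(a,b)\in\mathbb{R}^{n+1}\mid a'x< b,\ \forall x\in F\},\\ K^\sigma(F)&:=\{(a,b)\in\mathbb{R}^{n+1}\mid \sigma_F(a)< b\}.\end{aligned}$$

Then $K^\le$ and $K^\sigma$ are dualities on $\mathcal F_{cl}$, and $K^<$ is a duality on $\mathcal F_{ec}$. The cones $K^<$ and $K^\sigma$ agree on compact sets. Exactness of $K^\sigma$ for a pair $F,G$ means that there is **no duality gap**:

$$\sigma_{F\cap G}(a)=\inf\{\sigma_F(a_1)+\sigma_G(a_2)\mid a_1+a_2=a\}\quad\text{for all }a\in\mathbb{R}^n. \tag{2.2}$$

The first auxiliary fact is a version of the countability of the jumps of a monotone function. A related use of separability appears in [1].

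**Proposition 2.1** *Let $\{A_s\}$ be any family of subsets of $\mathbb{R}^N$ indexed by an open interval. Then $A_s\subset\operatorname{cl}\bigcup_{t<s}A_t$ for all but countably many $s$.*

**Proof.** If the inclusion fails at $s$, some open ball $B$ with rational center and radius meets $A_s$ and misses every $A_t$ with $t<s$. Then $s=\inf\{t\mid A_t\cap B\ne\emptyset\}$, and there are only countably many such balls. $\square$

The first part of the next result is well known.

**Proposition 2.2** *Let $A,B\subset\mathbb{R}^N$ be evenly convex.*

*(i) If $y\in A$ and $\tilde y\in\operatorname{cl}A$, then $\frac12(y+\tilde y)\in A$.*

*(ii) If $\operatorname{cl}A=\operatorname{cl}B$, then $\operatorname{eco}(A\cup B)=A\cup B$.*

**Proof.** (i) An open halfspace containing $A$ contains $y$ and has $\tilde y$ in its closure, so it contains the midpoint.

(ii) Let $y\notin A\cup B$. Choose $z_A$ and $z_B$ with $z_A'(w-y)<0$ on $A$ and $z_B'(w-y)<0$ on $B$. Both expressions are nonpositive on the common closure, so their sum is negative on $A\cup B$. $\square$

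## 3 Dual Cones of Tangent Balls

Two closed balls are **tangent** at $p$ if their intersection is $\{p\}$. For $n\ge2$ they are the standard example of a pair for which $K^\le$ is not exact. The next result shows that $K^\sigma$ and $K^<$ are exact for them. Its compact case is classical.

**Proposition 3.1** *Let $F,G\in\mathcal F_{cl}$ intersect. If $F$ is compact, or if $n\le2$, then (2.2) holds.*

**Proof.** The inequality $\le$ and the case $a=0_n$ are clear. Let $a\ne0_n$ and $\sigma_{F\cap G}(a)<c$, and put $P:=\{x\mid a'x\ge c\}$. We show that the infimum in (2.2) is at most $c$.

Suppose first that $F$, $G$ and $P$ have no common nonzero recession direction. Consider the family formed by $P$ and all closed halfspaces containing $F$ or $G$. It has empty intersection and no common recession direction. By Helly's theorem (Corollary 21.3.2 in [16]), a finite subfamily has empty intersection. So there are polyhedra $F_1\supset F$ and $G_1\supset G$ with $\sigma_{F_1\cap G_1}(a)\le c$. Linear programming duality gives $a=a_1+a_2$ with $\sigma_{F_1}(a_1)+\sigma_{G_1}(a_2)\le c$, as required.

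Otherwise let $d\ne0_n$ be a common recession direction, so that $F$ is not compact. We have $a'd\geq 0$ from $P$, and $a'd\leq 0$ since $\sigma_{F\cap G}(a)$ is finite. Hence $n=2$, and the line $a'x=c$ is parallel to $d$. If this line met both $F$ and $G$, it would meet $F\cap G$. So it misses one of them, say $F$. Since $F$ has a point with $a'x<c$, we get $\sigma_F(a)\le c$, and we take $a_1=a$, $a_2=0_n$. $\square$

For $K^<$ and $K^\sigma$, all the sets $H_y$ are open. We now show that, in finite dimension, exactness for tangent balls cannot be obtained in any other way. Only one implication of (D1) is needed.

**Proposition 3.2** *Let $n\ge2$ and $p\in\mathbb{R}^n$. Let $K$ assign convex cones in $\mathbb{R}^N$ to the members of a class containing the singletons and the closed unit balls. Assume that $F\subset G$ implies $K(G)\subset K(F)$, that (D2) holds, and that $K$ is exact for every pair of unit balls tangent at $p$. Then $p\in\operatorname{int}H_y$ for every $y\in K(p)$.*

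**Proof.** Suppose that $y\in K(p)$ and $p\notin\operatorname{int}H_y$. By (D2), there is a unit vector $v$ such that

$$v'(x-p)\le0\quad\text{for all }x\in H_y. \tag{3.1}$$

Take a unit vector $w$ orthogonal to $v$, and put $u(s):=(\cos s)w+(\sin s)v$. Let $B_s$ be the closed unit ball centered at $p+u(s)$. The balls $B_s$ and $B_{s-\pi}$ are tangent at $p$.

The relative interiors of the nonempty faces of a convex set partition that set (Theorem 18.2 in [16]). Let $E$ be the face of $K(p)$ with $y\in\operatorname{ri}E$, and put $A_s:=K(B_s)\cap E$. By exactness, a point of $E$ lies in $K(B_s)$, or in $K(B_{s-\pi})$, or strictly between a point of each. In the last case both points belong to $E$, because $E$ is a face. Thus

$$E=\operatorname{co}(A_s\cup A_{s-\pi})\quad\text{for all }s. \tag{3.2}$$

By Proposition 2.1, we can choose $s\in\,]\pi/2,3\pi/2[$ such that $A_s\subset\operatorname{cl}\bigcup_{\pi/2<t<s}A_t$. By (3.2), the convex set

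$$Q:=\operatorname{co}\Big(A_{s-\pi}\cup\bigcup_{\pi/2<t<s}A_t\Big)$$

satisfies $Q\subset E\subset\operatorname{cl}Q$. Since $N$ is finite, $\operatorname{ri}Q=\operatorname{ri}E$, and so $y\in Q$. By (2.1), there are $\pi/2<t_1<\dots<t_k<s$, with $k\geq1$, such that

$$B_{s-\pi}\cap B_{t_1}\cap\dots\cap B_{t_k}\subset H_y. \tag{3.3}$$

All the angles in (3.3) lie in the interval $[s-\pi,t_k]$, whose length is less than $\pi$. Let $\varphi$ be its midpoint. Then $u(\varphi)$ has positive inner product with each of $u(s-\pi),u(t_1),\dots,u(t_k)$. Hence $p+\varepsilon u(\varphi)$ lies in all the balls in (3.3) for small $\varepsilon>0$. But $0<\varphi<\pi$, so that $v'u(\varphi)=\sin\varphi>0$. This contradicts (3.1). $\square$

A first consequence concerns generalized normal cones with an unconditional sum rule.

**Corollary 3.1** *Let $n\ge2$. Let $M$ assign a convex cone in $\mathbb{R}^N$ to each compact convex set $F\subset\mathbb{R}^n$ containing $p$, so that*
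$$M(\operatorname{co}(F\cup G))=M(F)\cap M(G),\qquad M(F\cap G)=M(F)+M(G),$$
*and $M(F)=\{0_N\}$ whenever $p\in\operatorname{int}F$. Then $M(F)=\{0_N\}$ for all $F$.*

**Proof.** The map $K(F):=M(\operatorname{co}(F\cup\{p\}))$ on compact convex sets satisfies the assumptions of Proposition 3.2. So, for $y\in M(\{p\})$, the set $H_y$ contains the vertices of a simplex $S$ with $p\in\operatorname{int}S$. The first rule gives $y\in M(S)=\{0_N\}$. The conclusion follows because $M$ reverses inclusions. $\square$

## 4 Exact Characterizations of Set Containments

We now compare an arbitrary duality with $K^<$ and $K^\sigma$, one family at a time.

**Proposition 4.1** *Let $n\ge2$, and let $K$ be a finite-dimensional duality on a class $\mathcal F$ containing the closed unit balls. Assume that $K$ is exact for all pairs of tangent unit balls, and also for a family $\{F_i,\ i\in I\}$ with intersection $F$.*

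*(i) If $\mathcal F$ contains the open halfspaces, then $K^<(F)=\operatorname{co}\bigcup_{i\in I}K^<(F_i)$.*

*(ii) If $\mathcal F$ contains the closed halfspaces, then $K^\sigma(F)=\operatorname{co}\bigcup_{i\in I}K^\sigma(F_i)$.*

**Proof.** The inclusions $\supset$ are clear. A vector $(0_n,b)$ with $b>0$ lies in all the cones involved, so we only consider $a\ne0_n$.

Let $P\in\mathcal F$ be an open or closed halfspace with outer normal $a$ that contains $F$. Let $\bar x\notin P$ and $\beta:=a'\bar x$. We claim that

$$(a,\beta)=\sum_{j=1}^m(a_j,b_j)\quad\text{with }m\geq 1,\ (a_j,b_j)\in K^<(F_{i_j}),\ i_j\in I. \tag{4.1}$$

Choose $y\in K(P)\setminus K(\bar x)$. Then $a'x\le\beta$ on $H_y$. Indeed, if $x\in H_y$ and $a'x>\beta$, the ray from $x$ through $\bar x$ eventually enters $P\subset H_y$, and convexity gives $\bar x\in H_y$, which is false.

Since $y\in K(F)$, exactness gives $y\in\operatorname{co}\{y_1,\dots,y_k\}$ with $y_j\in K(F_{i_j})$. The convex sets $U_j:=H_{y_j}$ are open by Proposition 3.2. By (2.1), $F_{i_j}\subset U_j$, and $a'x\le\beta$ on $\bigcap_jU_j$. This intersection is nonempty, as it contains $F$. By Corollary 16.4.1 in [16], there are vectors $a_j$ with

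$$\sum_ja_j=a,\qquad\sum_j\sigma_{U_j}(a_j)\le\beta.$$

Discard the terms with $a_j=0_n$; at least one term remains. A nonzero linear function has no maximum on an open set, so $(a_j,\sigma_{U_j}(a_j))\in K^<(F_{i_j})$ for the remaining terms. Increasing the last coordinate of one of them yields (4.1).

(i) Given $(a,b)\in K^<(F)$, apply (4.1) with $P=\{x\mid a'x<b\}$ and $\beta=b$. A finite sum of points of cones lies in the convex hull of their union.

(ii) Given $(a,b)\in K^\sigma(F)$, apply (4.1) with $P=\{x\mid a'x\le\sigma_F(a)\}$ and $\sigma_F(a)<\beta<b$. Adding $(b-\beta)/m$ to each $b_j$ gives points of $K^\sigma(F_{i_j})$ whose sum is $(a,b)$. $\square$

By Proposition 3.1, $K^<$ and $K^\sigma$ are themselves exact for tangent balls. So, for $n\ge 2$, among all finite-dimensional dualities with that property, $K^<$ is exact for the largest collection of families in $\mathcal F_{ec}$, and $K^\sigma$ for the largest collection in $\mathcal F_{cl}$. Dual coordinates beyond $n+1$ bring no gain.

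**Corollary 4.1** *There is a finite-dimensional duality on $\mathcal F_{cl}$ that is exact for all intersecting pairs if and only if $n\le2$.*

**Proof.** For $n\le2$ take $K^\sigma$, by Proposition 3.1. For $n\ge3$ it suffices, by Proposition 4.1(ii), to recall a pair with a duality gap. Let

$$F=\Big\{x\ \Big|\ \sqrt{x_1^2+x_2^2}\le x_3\Big\},\qquad G=\{x\mid x_3\le x_2\}.$$

Then $\sigma_{F\cap G}(e_1)=0$. If $\sigma_G(a_2)<\infty$, then $a_2=\lambda(e_3-e_2)$ with $\lambda\ge0$. In that case $\sigma_F(e_1-a_2)=\infty$, because $\sqrt{1+\lambda^2}>\lambda$. So (2.2) fails. $\square$

**Corollary 4.2** *There is a finite-dimensional duality on $\mathcal F_{ec}$ that is exact for all intersecting pairs if and only if $n=1$. For $n\ge2$, none is exact both for all pairs of tangent unit balls and for the pair*

$$F=\{x\mid x_1<0\},\qquad G=\{x\mid x_2\le0\}. \tag{4.2}$$

**Proof.** Let $n\geq 2$. For the pair (4.2) we have $(e_1+e_2,0)\in K^<(F\cap G)$. The points of $K^<(F)$ have the form $(\lambda e_1,b)$ with $b\ge0$, and those of $K^<(G)$ have $b>0$. So $K^<$ is not exact for this pair, and Proposition 4.1(i) applies.

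Let $n=1$, and let $F,G$ be intervals with a common point $p$. Suppose that $u\in F$ and $v\in G$ both violate an inequality from $K^<(F\cap G)$. They lie on the same side of $p$, so the one nearer to $p$ belongs to $F\cap G$, which is absurd. Hence $K^<(F\cap G)=K^<(F)\cup K^<(G)$. $\square$

In particular, for $n\ge2$, the order dual of the lattice of convex subsets of $\mathbb{R}^n$ does not embed in the lattice of convex subsets of any $\mathbb{R}^N$. Otherwise the cones over the images would form an exact duality in $\mathbb{R}^{N+1}$. This may be compared with Bergman's result [2] that the lattice of convex sets containing the origin satisfies the same identities as its dual.

The following examples show that the assumption on balls cannot be dropped from Proposition 4.1(i), and that (D2) is essential.

**Example 4.1** On $\mathcal F_{ec}$ consider the duality
$$\hat K(F):=\big(K^<(F)\times\mathbb{R}\big)\cup\big(K^\le(F)\times\,]0,\infty[\,\big)\subset\mathbb{R}^{n+2}.$$
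It is exact for the pair (4.2). Indeed, a point of $\hat K(F\cap G)$ has the form $(\lambda e_1+\mu e_2,b,\tau)$ with $\lambda,\mu,b\ge0$. If $\lambda=0$, it lies in $\hat K(G)$. If $\lambda>0$, it is the sum of $(\lambda e_1,b,\tau-1)\in\hat K(F)$ and $(\mu e_2,0,1)\in\hat K(G)$.

**Example 4.2** Let $K(F):=\operatorname{coneco}\{(x,\|x\|^2,1)\mid x\notin F\}$. By strict convexity of $\|\cdot\|^2$, we have $(x,\|x\|^2,1)\in K(F)$ if and only if $x\notin F$. So (D1) and (1.4) hold for all sets. This cone merely lists the complement of $F$, and (D2) fails.

## 5 Containments beyond Evenly Convex Sets

We now keep the hulls in (1.2) and (1.3) and ask which sets can be treated. Throughout this section, $K$ is a duality in $\mathbb{R}^N$ on a class $\mathcal F\supset\mathcal F_{cl}$ that is invariant under affine bijections of $\mathbb{R}^n$. No invariance is required of $K$.

We call a closed convex set $C$ with $0_n\in\operatorname{ri}C$ **regular** if

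$$\bigcap_{0<\mu<1}\operatorname{cl}K(\mu C)=\operatorname{cl}K(C).$$

Since $\mu C\subset\operatorname{ri}C$ for $0<\mu<1$, a regular set satisfies

$$\operatorname{cl}K(G)=\operatorname{cl}K(C)\quad\text{for all }G\in\mathcal F\text{ with }\operatorname{ri}C\subset G\subset C. \tag{5.1}$$

**Proposition 5.1** *If $C\in\mathcal F_{cl}$ and $0_n\in\operatorname{ri}C$, then $\lambda C$ is regular for all but countably many $\lambda>0$.*

**Proof.** For $s>0$ let $A_s:=\bigcap_{0<\nu<1/s}\operatorname{cl}K(\nu C)$. Then $A_t\subset\operatorname{cl}K(s^{-1}C)\subset A_s$ whenever $t<s$. By Proposition 2.1, $A_s=\operatorname{cl}K(s^{-1}C)$ for all but countably many $s$. $\square$

Thus closed dual cones cannot account for strict inequalities.

**Corollary 5.1** *If all the cones $K(F)$ are closed, then $\mathcal F=\mathcal F_{cl}$.*

**Proof.** After a translation and a dilation, a given $F\in\mathcal F$ has regular closure. Then $K(F)=K(\operatorname{cl}F)$ by (5.1), and $F=\operatorname{cl}F$ by (D1). $\square$

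We call the affinely invariant class $\mathcal F$ **admissible** if it contains $\mathcal F_{ec}$ and is closed under nonempty finite intersections. We first restrict the way in which a member can meet a segment of its boundary.

**Proposition 5.2** *Let $\mathcal F$ be admissible, and let $K$ satisfy (1.3) for all intersecting pairs. If $F\in\mathcal F$, $q\in F$ and $r\in\operatorname{cl}F$, then $[q,r[\,\subset F$.*

**Proof.** Applying (1.3) to two equal sets shows that all the values of $K$ are evenly convex.

Suppose that some $p\in\,]q,r[$ is not in $F$, and take $c\in\operatorname{ri}F$. Recall that $[c,x[\,\subset F$ for every $x\in\operatorname{cl}F$. Hence $c$ is not on the line through $q$ and $r$, and $F$ contains $\operatorname{co}\{c,q,r\}\setminus[q,r]$.

By Proposition 5.1, there is a regular triangle $\Delta$. Let $x(\theta)$, $0\le\theta\le1$, be an affine parametrization of one of its sides, and let $U$ be $\Delta$ with that closed side removed. For an interval $J\subset[0,1]$ put $U_J:=U\cup x(J)$. We claim that there are disjoint intervals $J_0\ni0$ and $J_1\ni\frac12$ with $U_{J_0},U_{J_1}\in\mathcal F$.

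If $F\cap[q,r]=\{q\}$, take $J_0=\{0\}$ and $J_1=\,]0,1]$. Then $U_{J_0}$ is an affine image of $F\cap\operatorname{co}\{c,q,r\}$. The set $U_{J_1}$ is a triangle without a vertex, so it is evenly convex.

Otherwise $F\cap[q,r]$ is an interval with endpoints $q$ and $m\in\,]q,r[$. By choosing $q_1\in[q,m[$ and $r_1\in\,]m,r]$, we can make $m$ divide $[q_1,r_1]$ in any prescribed ratio. Map $\operatorname{co}\{c,q_1,r_1\}$ affinely onto $\Delta$, sending $[q_1,r_1]$ to the chosen side in either direction. The images of $F\cap\operatorname{co}\{c,q_1,r_1\}$ provide an interval $J_0\ni0$ with endpoints $0$ and $\frac14$, and an interval $J_1$ with endpoints $\frac13$ and $1$. This proves the claim.

Now $U=U_{J_0}\cap U_{J_1}$. By (1.3), (5.1) and Proposition 2.2(ii),

$$K(U)=K(U_{J_0})\cup K(U_{J_1})\subset K(x(0))\cup K(x(\tfrac12)).$$

The class $\mathcal F$ also contains $U_{1-J_0}$ and $U_{1-J_1}$, so in the same way $K(U)\subset K(x(1))\cup K(x(\frac12))$. Choose $y\in K(U)\setminus K(x(\frac12))$. Then $H_y$ contains $x(0)$ and $x(1)$ but not their midpoint, contrary to (D2). $\square$

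For $n\ge2$ this excludes $\mathcal F=\mathcal F_{co}$, as one sees from an open halfspace with one boundary point added. It does not yet give even convexity. A convex body with a nonexposed extreme point removed has the property in Proposition 5.2, but it is not evenly convex. To exclude such sets we use (1.3) for infinite families.

**Proposition 5.3** *Let $K$ be a finite-dimensional duality on an admissible class $\mathcal F$. Assume that (1.3) holds for every family in $\mathcal F$ whose intersection belongs to $\mathcal F$, and that every nonempty set $H_y$ belongs to $\mathcal F$. Then $\mathcal F=\mathcal F_{ec}$.*

**Proof.** Suppose that $F\in\mathcal F$ and $p\in(\operatorname{eco}F)\setminus F$. We shall find a set $H_{\bar y}$ that violates Proposition 5.2.

*Step 1: Enlarging $F$ along a segment.* The following choice of $q$ is suggested by the characterization of even convexity in [5]. Let $\Gamma$ be the normal cone of $\operatorname{cl}F$ at $p$, and take $a\in\operatorname{ri}\Gamma$. Since $p\in\operatorname{eco}F$, some $q\in F$ has $a'(q-p)=0$. The function $u\mapsto u'(q-p)$ is nonpositive on $\Gamma$ and vanishes at $a$, so it vanishes on $\Gamma$.

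Intersect $F$ with a closed ball having $p$ and $q$ in its interior. This does not change $\Gamma$, so we may assume that $C:=\operatorname{cl}F$ is compact. Put

$$r_k:=p+\tfrac1k(p-q),\qquad C_k:=\operatorname{co}(C\cup\{r_k\}),\qquad k=1,2,\dots$$

The sets $C_k$ decrease and have the same affine hull as $C$. Moreover,

$$\text{every closed halfspace containing }C\text{ contains }C_k\text{ for large }k. \tag{5.2}$$

This is clear if $p$ is interior to the halfspace. Otherwise its outer normal lies in $\Gamma$, and its boundary contains $q$ and all the $r_k$.

A point of $\operatorname{aff}C\setminus\operatorname{ri}C$ can be properly separated from $C$, and therefore, by (5.2), from some $C_k$. It follows that

$$\bigcap_k\operatorname{ri}C_k=\operatorname{ri}C. \tag{5.3}$$

Translate the whole configuration so that $0_n\in\operatorname{ri}C$. The lineality spaces of the nonempty cones $\operatorname{cl}K(\lambda C)$ decrease as $\lambda$ grows, so they take finitely many values. By this fact and Proposition 5.1, we may assume after a dilation that:

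- $C$ and all the $C_k$ are regular;
- $\operatorname{cl}K(C)$ and $\operatorname{cl}K(\lambda C)$ have the same lineality space $L$, for some fixed $\lambda>1$.

Since $r_k\to p\in\operatorname{ri}(\lambda C)$, we have $C_k\subset\lambda C$ for large $k$.

*Step 2: Comparing the closed dual cones.* We prove that

$$\operatorname{cl}K(C)=\bigcup_k\operatorname{cl}K(C_k). \tag{5.4}$$

For each unit vector $u$ in the linear span of $C$, let $P_u:=\{x\in\lambda C\mid u'x\le\sigma_C(u)\}$. These sets have intersection $C$, so (1.3) gives

$$\operatorname{cl}K(C)=\operatorname{cl}\operatorname{co}\bigcup_uK(P_u).$$

Also $L\subset\operatorname{cl}K(P_u)\subset\operatorname{cl}K(C)$. Let $Z$ be the closure of the set of unit vectors in $L^\perp\cap\bigcup_u\operatorname{cl}K(P_u)$. It is a compact set of nonzero points of the pointed closed convex cone $L^\perp\cap\operatorname{cl}K(C)$. Hence $0_N\notin\operatorname{co}Z$, and $\operatorname{coneco}Z$ is closed. The closed convex cone $L+\operatorname{coneco}Z$ contains every $K(P_u)$, so

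$$\operatorname{cl}K(C)=L+\operatorname{coneco}Z.$$

The cones $\operatorname{cl}K(C_k)$ increase, lie in $\operatorname{cl}K(C)$, and contain $L$ for large $k$. It therefore suffices to show that each $\zeta\in Z$ lies in one of them.

Write $\zeta=\lim_j\zeta_j$ with $\zeta_j\in\operatorname{cl}K(P_{u_j})$ and, after passing to a subsequence, $u_j\to u$. By (5.2), there is $k$ with $C_k\subset P_u$, so that $\sigma_{C_k}(u)=\sigma_C(u)>0$. Let $0<\mu<1$. By continuity, $\mu\sigma_{C_k}(u_j)\le\sigma_C(u_j)$ for large $j$, and then $\mu C_k\subset P_{u_j}$. Consequently $\zeta\in\operatorname{cl}K(\mu C_k)$. As $C_k$ is regular, $\zeta\in\operatorname{cl}K(C_k)$. This proves (5.4).

*Step 3: Constructing $\bar y$.* Choose $y\in K(F)\setminus K(p)$. By (5.1), $y\in\operatorname{cl}K(C)\subset\operatorname{cl}K(p)$. Since $K(p)$ is evenly convex, some $z$ satisfies $z'(w-y)<0$ for all $w\in K(p)$. As $K(p)$ is a nonempty cone, $z'w\le0\le z'y$ for all such $w$. Because $y\in\operatorname{cl}K(p)$, we conclude that

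$$z'y=0,\qquad z'w<0\quad\text{for all }w\in K(p). \tag{5.5}$$

By (5.3) and (1.3),
$$y\in K(\operatorname{ri}C)=\operatorname{eco}\bigcup_kK(\operatorname{ri}C_k).$$
So there are $k$ and $\tilde y\in K(\operatorname{ri}C_k)$ with $z'\tilde y\ge0$. By (5.4), we may increase $k$ so that also $y\in\operatorname{cl}K(C_k)$. Then (5.1) gives

$$y\in\operatorname{cl}K(\operatorname{ri}C_k),\qquad\tilde y\in\operatorname{cl}K(C_k)\subset\operatorname{cl}K(F).$$

By Proposition 2.2(i), the vector $\bar y:=\frac12(y+\tilde y)$ lies in both $K(F)$ and $K(\operatorname{ri}C_k)$. Hence $q\in H_{\bar y}$ and $r_k\in\operatorname{cl}H_{\bar y}$. On the other hand, $z'\bar y\ge0$, so $p\notin H_{\bar y}$ by (5.5). Since $H_{\bar y}\in\mathcal F$ and $p\in\,]q,r_k[$, this contradicts Proposition 5.2. $\square$

The strict dual cone on $\mathcal F_{ec}$ satisfies all the assumptions of Proposition 5.3. The assumption $H_y\in\mathcal F$ was used only in the last sentence of the proof. It may be replaced by the lattice condition that each intersection $K(F)\cap K(G)$ is the dual cone of a member of $\mathcal F$. For the pair $F$, $\operatorname{ri}C_k$, that member lies between $F\cup\operatorname{ri}C_k$ and $H_{\bar y}$, and it yields the same contradiction.

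## 6 An Exact Duality of Countable Dimension

Finite dimension cannot be weakened to countable dimension in Section 4. The following construction adapts the idea of lexicographic separation [10, 14]. The levels are indexed by the rationals, so that new levels can always be inserted between old ones.

**Proposition 6.1** *For every $n$, there is a duality on $\mathcal F_{co}$ of countable algebraic dimension that is exact for all intersecting pairs.*

**Proof.** Let $V$ be the real vector space with basis $\{\epsilon_r,\ r\in\mathbb{Q}\}$. Call a nonzero vector positive if its nonzero coefficient of least index is positive. Let $Y$ be the space of linear maps from $X:=\mathbb{R}^{n+1}$ to $V$, and put

$$K(F):=\{y\in Y\mid y(x,1)\ge0,\ \forall x\in F\}.$$

Then $K$ reverses inclusions and satisfies (D2). We prove the following splitting property: if $C_1,C_2\subset X$ are convex cones containing the origin and $y\ge0$ on $C_1\cap C_2$, then $y=y_1+y_2$ with $y_i\ge0$ on $C_i$.

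Let $V_0:=\operatorname{span}\{\epsilon_{r_1},\dots,\epsilon_{r_k}\}$, with $r_1<\dots<r_k$, contain the range of $y$. The convex cone

$$Q_0:=\{(x_1-x_2,v)\in X\times V_0\mid x_1\in C_1,\ x_2\in C_2,\ v\ge y(x_2)\}$$

contains $(0,v)$ exactly when $v\ge0$. By Zorn's lemma, there is a maximal convex cone $Q\supset Q_0$ in $X\times V_0$ with this property.

Suppose that neither $\xi$ nor $-\xi$ is in $Q$. Maximality gives $\eta_1+\alpha\xi=(0,v_1)$ and $\eta_2-\beta\xi=(0,v_2)$, with $\eta_i\in Q$, $\alpha,\beta>0$ and $v_i<0$. Then $(0,\beta v_1+\alpha v_2)\in Q$, which is impossible. So $Q$ induces a total order on $W:=(X\times V_0)/(Q\cap-Q)$, and $V_0$ is an ordered subspace of $W$.

A totally ordered real vector space of finite dimension $m$ is isomorphic to $\mathbb{R}^m$ with the lexicographic order [10]. In $W$, the vectors $\epsilon_{r_1},\dots,\epsilon_{r_k}$ are positive, and each exceeds all multiples of the next. Their leading positions therefore increase strictly. Complete them to a basis $w_1,\dots,w_m$ in which $w_i$ is positive with leading position $i$. Choose rationals $\rho_1<\dots<\rho_m$ with $\rho_i=r_j$ whenever $w_i=\epsilon_{r_j}$.

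The map $w_i\mapsto\epsilon_{\rho_i}$ preserves the order. It yields a linear map $\Lambda:X\times V_0\to V$ that is nonnegative on $Q$ and satisfies $\Lambda(0,v)=v$. Put $y_1:=\Lambda(\cdot,0)$. For $x_i\in C_i$, the cone $Q_0$ contains $(x_1,0)$ and $(-x_2,y(x_2))$. So $y_1\ge0$ on $C_1$ and $y-y_1\ge0$ on $C_2$, which is the splitting property.

Applying it to the cones generated by $F\times\{1\}$ and $G\times\{1\}$ gives $K(F\cap G)=K(F)+K(G)$. Finally, let $x\notin G$ and take any $y$ with $y(x,1)<0$. The cones generated by $(x,1)$ and by $G\times\{1\}$ meet only at the origin. Splitting $y$ gives $y_2\in K(G)$ with $y_2(x,1)<0$. This proves (D1). $\square$

The least dimension of a duality that is exact for all intersecting pairs is thus $\aleph_0$, on $\mathcal F_{cl}$ for $n\ge3$ and on $\mathcal F_{ec}$ and $\mathcal F_{co}$ for $n\ge2$.

The table lists the values of $n$ for which some finite-dimensional duality satisfies $K(F\cap G)=h(K(F)\cup K(G))$ for all intersecting pairs.

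| Class | $h=\operatorname{cl}\operatorname{co}$ | $h=\operatorname{eco}$ | $h=\operatorname{co}$ |
|---|---|---|---|
| closed convex sets | all $n$ | all $n$ | $n\le2$ |
| evenly convex sets | no $n$ | all $n$ | $n=1$ |
| all convex sets | no $n$ | $n=1$ | $n=1$ |

The three entries "all $n$" are given by the rules of [8]. The other entries follow from Corollary 5.1 in the first column, Proposition 5.2 in the second, and Corollaries 4.1 and 4.2 in the third, together with the equality $\mathcal F_{ec}=\mathcal F_{co}$ for $n=1$. For $n\ge3$, the combinations covered by [8] are therefore the only possible ones in the table.

We leave two questions open:

- Does Proposition 4.1(ii) remain true if exactness for tangent balls is replaced by exactness for intersecting pairs of polyhedra?
- Can the assumption $H_y\in\mathcal F$ be dropped from Proposition 5.3 without any substitute?
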